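# Direction–Magnitude Decomposition for Matrix Sensing: A Sharp Square-Root Threshold for Exact Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overparameterized direction–magnitude decomposition (DMD) fits an $m\times m$ matrix of rank $r_A$ with an orthonormal $m\times r$ direction and a symmetric $r\times r$ magnitude. Under full observation, a larger $r$ speeds up convergence. We ask what it costs when the matrix is seen through $n$ Gaussian measurements. For the randomly initialized DMD flow with least-squares magnitude, a fixed spectrum, and $r$ a power of $m$ below $m^{2/3}$, we prove a sharp threshold at $n_\star=\frac12 m\sqrt{r\,r_A}\,\log(m/r)$. Above it, the flow converges linearly to the exact target, although the model may have far more parameters than measurements. Below it, apart from finitely many ratios $n/n_\star$, the flow converges to a wrong interpolant, which is asymptotically a soft-thresholded target plus a multiple of a projector. We also determine the saddle escape times.

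**Keywords.** matrix sensing, direction–magnitude decomposition, implicit regularization, sharp threshold, saddle-to-saddle dynamics

## 1. Introduction

Matrix sensing asks for a positive semidefinite (PSD) matrix $A\in\mathbb S^m$ of rank $r_A$, given $y=\mathcal M(A)\in\mathbb R^n$. When $r_A$ is unknown, the direction–magnitude decomposition (DMD) of Wei, Zhang, Li and He [1] picks $r>r_A$ and solves

$$\min_{X\in\mathsf{St}(m,r),\ \Theta\in\mathbb S^r}\ \tfrac14\|\mathcal M(X\Theta X^\top)-y\|^2. \tag{1}$$

Its distinctive feature is that the direction update is not multiplied by $\Theta$. All $r$ columns of $X$ search for the target at full speed, even when they carry no magnitude. For fully observed $A$, [1] proves linear convergence with a bound that improves as $r$ grows. Sensing is treated there by experiments.

Under sensing, the same mobility lets the surplus columns adapt to the measurement matrices. *How many measurements does this cost?* Counting parameters suggests $n\asymp mr$, while the theory of small initialization suggests no dependence on $r$. We show that the answer lies between the two:

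$$n_\star=\tfrac12\,m\sqrt{r\,r_A}\,\log(m/r). \tag{2}$$

**Table 1.** Guarantees for overparameterized Gaussian sensing, with $r_A$ and the spectrum fixed. BM is the Burer–Monteiro formulation and GD is gradient descent.

| Method | Initialization | Measurements | Exact limit | Matching failure result |
|---|---|---|---|---|
| GD or scaled GD on BM [4, 5] | small, tied to the accuracy | $O(m)$ | no | no |
| Preconditioned GD on BM [7] | spectral | order $mr$ or more | yes | no |
| Riemannian GD on (1) [2] | uniformly random | $O(m^7/r^3)$ | yes | no |
| DMD flow (this work) | uniformly random | sharp at $n_\star$ | yes | yes |

The contributions are the following.

- **Exact recovery.** Above $n_\star$, the flow converges linearly to $A$ after time $O(\log m)$. It uses no small initialization, regularizer, early stopping or sample splitting.
- **The limit below the threshold.** Below $n_\star$, the flow fits the data and misses $A$. We compute its limit and its error.
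- **Saddle-to-saddle dynamics.** We determine which eigenvectors are learned and when, with no eigengap assumption.

**Notational conventions.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius and nuclear norms. The set $\mathsf{St}(m,r)$ consists of the $m\times r$ matrices with orthonormal columns. Let $A=\sum_{k\le r_A}\lambda_ku_ku_k^\top$ with $\lambda_1\ge\dots\ge\lambda_{r_A}>0$, and $U=[u_1,\dots,u_{r_A}]$. Given $X$, put $P=XX^\top$ and $D_\perp=D-PDP$. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$.

## 2. Related work

**Overparameterized sensing.** Convex and exactly parameterized methods need only $O(mr_A)$ measurements at a fixed condition number [16, 17]. Thus (2) is a property of DMD and not an information limit. For overparameterized BM, small initialization gives approximate recovery with a sample size independent of $r$ [3, 4, 5], but GD can converge sublinearly [6]. The closest guarantee for (1) is [2], which assumes a restricted isometry property of order $r+r_A+1$. That property fails when $n\ll mr$. Local linear rates for a related lifted geometry appear in [9].

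**Sharp thresholds.** Martin, Biroli and Bach [8] study BM gradient flow with both ranks proportional to $m$. They use non-rigorous dynamical mean-field theory and conjecture the recovery threshold of the unregularized flow. Our memory matrix plays the role of their memory term, and of the Onsager term in message passing [14].

**Tools.** Eliminating $\Theta$ by least squares is variable projection [10], used for matrix completion in [11]. Rescaled subspace gradients appear in [12]. Under full observation the direction follows Oja's flow [13]. Our decoupling argument borrows the idea of auxiliary trajectories from [15, 16].

## 3. Direction–magnitude decomposition for sensing

**3.1. The DMD flow.** As in [1], let $[\mathcal M(D)]_i=\langle M_i,D\rangle$ with $M_i=(R_i+R_i^\top)/(2\sqrt n)$, where the $R_i$ have independent standard Gaussian entries. Let $X(0)=X_0$ be uniform on $\mathsf{St}(m,r)$ and independent of $\mathcal M$. We study

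$$\begin{gathered}\Theta=\arg\min_{S\in\mathbb S^r}\|\mathcal M(XSX^\top)-y\|,\qquad Z=X\Theta X^\top,\qquad v=y-\mathcal M(Z),\\ G=\mathcal M^*(v),\qquad \dot X=(I-P)GX.\end{gathered}\tag{3}$$

The normal equation is $X^\top GX=0$, so $\dot X=GX$. If $\mathcal M^*\mathcal M$ is the identity, (3) becomes $\dot X=(I-P)AX$ with $\Theta=X^\top AX$. This is the flow analyzed in [1, Section 5].

The sensing update printed in [1, Section 7.1] differs from (3) in two ways, both of which vanish under full observation. It takes one gradient step in $\Theta$, and it uses $XX^\top$ in place of $Z$ in the direction update. We use $Z$ because of the following fact.

**Lemma 1.** *Let $r_A<r<m$, and fix $X\in\mathsf{St}(m,r)$ whose span contains that of $U$. Then $(I-P)\mathcal M^*\mathcal M(XX^\top-A)X\ne0$ almost surely.*

So the printed formula moves a typical exact solution, whereas (3) keeps it fixed.

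**3.2. Scaling regime.** We fix $r_A$ and the eigenvalues, let $m\to\infty$, and assume that for some fixed $\xi>0$,

$$m^{\xi}\le r\le m^{1-\xi},\qquad n\ge m^{\xi}(m+r^2). \tag{4}$$

Define

$$L=\tfrac12\log\frac mr,\qquad b=\frac{m\sqrt r}{n},\qquad \nu=\lim\frac1{(bL)^2}=r_A\lim\Big(\frac n{n_\star}\Big)^2\in[0,\infty], \tag{5}$$

where the limit is assumed to exist. If $r\le m^{2/3-\xi}$ and $\nu>0$, the second condition in (4) holds automatically with a smaller $\xi$. Finally, put

$$g(x)=\sum_{i\le r_A}\min(\lambda_ix,1)^2,\qquad \nu_k=g(1/\lambda_k),\qquad \rho=\#\{k:\nu_k<\nu\}. \tag{6}$$

The sequence $\nu_k$ is nondecreasing, with $\nu_k\ge k$ and $\nu_{r_A}=r_A$. We call $\nu$ *regular* if it equals no $\nu_k$.

## 4. The recovery threshold of overparameterized DMD

**Theorem 2.** *Assume (4) and $\nu>r_A$. W.h.p. the flow (3) exists for all time, and there is $t_0=O(\log m)$ such that*

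$$\|Z(t)-A\|_F\le\exp\big(-(\lambda_{r_A}-o(1))(t-t_0)\big)\qquad\text{for all }t\ge t_0 .$$

For $\nu<r_A$, define $\lambda_\star$ by $g(1/\lambda_\star)=\nu$, with $\lambda_\star=\infty$ when $\nu=0$. Let $A^{\rm soft}=\sum_k(\lambda_k-\lambda_\star)_+u_ku_k^\top$. This matrix has rank $\rho$.

**Theorem 3.** *Assume (4), and let $\nu<r_A$ be regular. W.h.p. the flow (3) exists for all time and converges. Its limit satisfies $\mathcal M(Z_\infty)=y$ and, in Frobenius norm,*

$$Z_\infty=A^{\rm soft}+\|A-A^{\rm soft}\|_F\,\frac{P_\infty}{\sqrt r}+o(1). \tag{7}$$

*In particular, $\|Z_\infty-A\|_F^2=2\sum_k\min(\lambda_k,\lambda_\star)^2+o(1)$.*

**Proof sketch:** Most columns of $X$ barely move, but their correlations with the data add up. The vector $\mathcal M(P)/\sqrt r$ moves with velocity close to $bv$, so the trace of $\Theta$ controls a feature that records past residuals. Lemma 7 shows that this is the only way in which $\mathcal M$ fails to be nearly isometric along the trajectory.

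We represent this record by a memory matrix $K$ and a scalar $\alpha$, with $K(0)=0$ and $\alpha(0)=1$:

$$\begin{gathered}\dot K=bB_\perp,\qquad\dot\alpha=-bs\alpha,\qquad B=A-sK,\\ s=\langle K_\perp,A_\perp\rangle/\Lambda,\qquad \Lambda=\alpha^2+\|K_\perp\|_F^2 .\end{gathered}\tag{8}$$

The direction approximately follows $\dot X=(I-P)BX$. The definition of $s$ gives $\langle K_\perp,B_\perp\rangle=s\alpha^2$, and hence the conservation law

$$\alpha^2+\|K\|_F^2=1. \tag{9}$$

To learn $u_k$, the flow must amplify its initial overlap $e^{-L}$ to order one. Meanwhile $u_k^\top Ku_k$ grows by $b$ times the logarithm of the amplification. Each learned eigenvector therefore uses $(bL)^2$ of the budget (9), and all of them fit when $r_A(bL)^2<1$.

The main difficulty is that the error in this description can be much larger than the initial overlap. Lemma 11 bounds the error in each eigendirection relative to the overlap in that direction.

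**Remark 4** (Discussion of Theorems 2 and 3).

*(i) No dependence on conditioning.* The threshold depends on the fixed spectrum only through $r_A$. It is smaller than the parameter count by a factor of order $\sqrt r/\log m$.

*(ii) Larger $r$.* If $n\le r(r+1)/2$, the magnitude alone fits the data almost surely, and $X$ never moves. The sample complexity is thus $\max(m\sqrt r,r^2)$, up to an arbitrarily small power of $m$, over the whole range of $r$ in (4).

*(iii) Implicit bias.* For $0<\nu<r_A$, the matrix $\sqrt\nu(A-A^{\rm soft})/\|A-A^{\rm soft}\|_F$ is a subgradient of the nuclear norm at $A^{\rm soft}$. So $A^{\rm soft}$ minimizes $\|D\|_*+\sqrt\nu\|A-D\|_F$, a matrix version of the square-root lasso [18].

## 5. The saddle-to-saddle dynamics under sensing

Let $T_k$ be the first time at which $\|X^\top u_k\|^2=1/2$, and let $j(x)=\#\{i:\lambda_ix>1\}$.

**Theorem 5.** *Assume (4), and let $\nu\in(0,\infty]$ be regular. For each $k\le\rho$, in probability,*

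$$\frac{T_k}{L}\longrightarrow\int_0^{1/\lambda_k}\frac{1-j(x)/\nu}{1-g(x)/\nu}\,dx .$$

**Proof sketch:** Before its transition, the $k$-th overlap is $\exp((\lambda_kx-1)L+o(L))$ for a clock $x$ shared by all directions. The conservation law determines the speed of this clock.

When $\nu=\infty$, we get $T_k\sim L/\lambda_k$, as for Oja's flow. Fewer measurements delay every escape. For rank one, $T_1\sim(L/\lambda_1)\sqrt\nu\,\operatorname{artanh}(\nu^{-1/2})$, and the factor multiplying $L$ diverges at the threshold. Below the threshold, the flow interpolates the data after learning $\rho$ eigenvectors.

## 6. Conclusion

The surplus directions of DMD cost a factor of order $\sqrt{r/r_A}\log(m/r)$ in measurements. One conservation law determines the threshold, the wrong limit below it, and the escape times. The results are asymptotic, and they concern the flow (3) with Gaussian measurements and a fixed spectrum. Fixed stepsizes, growing $r_A$, and the finitely many non-regular values of $\nu$ are not covered.

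# Appendix

Constants $c,C>0$ may depend on $\xi$, $\nu$ and the spectrum, and $m$ is large. Put

$$\delta=\sqrt{m/n},\qquad T=\min(L,1/b)\log^2L,\qquad \epsilon=L^{-1/2},\qquad \epsilon'=\epsilon\log^2L .$$

Then $b=\delta^2\sqrt r$. If $\nu>0$, then $b\le C/L$ and $T\asymp L\log^2L$.

The symbol $\zeta$ stands for $m^{-c}$, where $c$ may decrease from line to line. By (4), each of $\delta$, $r^{-1/2}$, $r/\sqrt n$ and $e^{-L}$ is at most $\zeta$. A factor $e^{o(L)}$, such as a power of $L$ or $e^{CbT}$, can be absorbed into $\zeta$. For matrices, $O(\cdot)$ refers to the spectral norm and $O_F(\cdot)$ to the Frobenius norm. Derivatives of norms are upper right derivatives.

We also write

$$I_\circ=I_r/\sqrt r,\qquad \sigma(S)=\langle S,I_\circ\rangle,\qquad \mathcal L_X(S)=\mathcal M(XSX^\top),\qquad a=\mathcal L_{X_0}(I_\circ),$$

$$\Pi=I-UU^\top,\qquad \Pi_k=I-u_ku_k^\top,\qquad \Phi=U^\top X,\qquad \Psi=\Pi X,\qquad \phi_k=X^\top u_k,$$

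together with $w(t)=\int_0^tv$ and $H=G+Z$. The flow is then $\dot X=(I-P)HX$. The quantities $\Theta,v,G,H$ are defined for any $X\in\mathbb R^{m\times r}$ with $\mathcal L_X$ injective, and $\|v\|\le\|y\|$. We call $\mathcal L_X$ *well conditioned* if its singular values lie in $[c,C]$.

Appendix B does not use Appendix A and may be read first.

## A. Deferred proofs

### A.1. Proof of Lemma 1

The matrix $D=P-A$ is nonzero and equals $PDP$. So $\mathcal M(D)$ is almost surely nonzero and depends only on the blocks $PM_iP$. These are independent of the blocks $(I-P)M_iX$. Conditionally on $\mathcal M(D)$, the sum $\sum_i[\mathcal M(D)]_i(I-P)M_iX$ is Gaussian with nonzero covariance. ∎

### A.2. Proof of Theorem 2

Here $\rho=r_A$. With $t_k$ from Lemma 9, set $t_0=\max_kt_k+\sqrt L\le CL$, and let $\omega=\|(I-P)U\|_F$. By Lemmas 8, 9 and 12, at time $t_0$ the map $\mathcal L_X$ is well conditioned, $\omega\le C\epsilon$, and

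$$b\mathcal M^*(w)=U\operatorname{diag}(\kappa_k)U^\top+O(\epsilon),\qquad|\kappa_k|\le1.$$

Consider $t\ge t_0$ for as long as $\int_{t_0}^t\|v\|\le L^{-1/4}$. By (12), $\mathcal L_X$ stays well conditioned. Moreover Lemma 7 applies, $\omega=o(1)$, and $\|(I-P)b\mathcal M^*(w)\|=o(1)$.

Put $S=\Theta-X^\top AX$. We have $y-\mathcal L_X(X^\top AX)=\mathcal M(A_\perp)$ and $\|A_\perp\|_*\le C\omega$. Hence $\|S\|_F+\|v\|\le C\omega$. Lemma 7(b) gives

$$G=A_\perp-XSX^\top-\sigma(S)\,b\mathcal M^*(w)+O(\zeta\omega).$$

Therefore $\dot X=(I-P)(AX+o(\omega))$. With $Q=U^\top(I-P)U$, whose trace is $\omega^2$,

$$\tfrac12\tfrac{d}{dt}\omega^2=-\operatorname{Tr}\big(Q\operatorname{diag}(\lambda_k)(I-Q)\big)+o(\omega^2)\le-(\lambda_{r_A}-o(1))\,\omega^2 .$$

Thus $\int_{t_0}^t\|v\|\le C\epsilon<L^{-1/4}$, and the argument continues for all time. Finally, $\|Z-A\|_F\le\|S\|_F+\|A_\perp\|_F\le C\omega$. ∎

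### A.3. Proof of Theorem 3

Here $b\ge c/L$. Steps 1 and 2 show that (7) holds at time $T$, and that on $[1/b,T]$,

$$\Theta=\Theta_++s_0I_\circ+R,\qquad\Theta_+\succeq0,\quad s_0\ge c, \tag{10}$$

with $\|R\|_F\le\zeta$. Step 3 passes to the limit.

*Step 1: $\nu>0$.* Lemmas 8, 9 and 12 give

$$\Theta=\sum_k\theta_ke_ke_k^\top+\bar sI_\circ+O_F(\zeta),\qquad\theta_k\ge-\zeta.$$

Since $\dot\tau\ge1-Cb\tau$, we have $b\tau\ge c$ for $t\ge1/b$. Since $\ell_{r_A}\le\zeta$, we have $\|A_\perp\|_F\ge c$. Lemma 9(c) then gives $\bar s\ge c$, which proves (10).

It follows that $\bar\alpha(T)=o(1)$. By Lemma 9(c), at time $T$ we have $x\to1/\lambda_\star$ and $\gamma\to0$. Hence $\bar s\to\sqrt\nu\lambda_\star=\|A-A^{\rm soft}\|_F$. For $k\le\rho$, we get $\|p_k-u_k\|\to0$ and $\theta_k\to\lambda_k-\lambda_\star$. For $k>\rho$, we get $\theta_k\to0$. This is (7) at time $T$.

*Step 2: $\nu=0$.* Define $\tau(0)=0$ and $\dot\tau=\gamma=1-bs\tau$, and put $N=b\tau A-K$. Then

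$$B=\gamma A+sN,\qquad \dot N=b(PBP-sN).$$

Let $\zeta_0=m^{-c}\ge Ce^{-L}$ be a bound for $\|F\|$ in Lemma 8 when $\Lambda\ge1/2$. Work on $[0,T]$ for as long as $\Lambda\ge1/2$ and $\|\Phi\|\le\sqrt{\zeta_0}$.

There $|s|\le C$, so Gronwall's inequality gives $b\tau+|\gamma|\le e^{o(L)}$ and $\|N\|_F\le e^{o(L)}\zeta_0$. From (8) and (9), up to errors $O(\zeta)$,

$$\Lambda=1,\qquad s=b\tau\|A\|_F^2,\qquad \gamma=\alpha^2=1-b^2\tau^2\|A\|_F^2 .$$

Thus $\int|\gamma|\le\tau+\zeta\le C/b+\zeta=o(L)$. Since $\|\dot X\|\le\lambda_1|\gamma|\|\Phi\|+e^{o(L)}\zeta_0$, we obtain $\|\Phi\|\le e^{o(L)}\zeta_0$. Both conditions therefore persist up to $T$.

Lemma 8 now gives $\Theta=sI_\circ+O_F(\zeta)$. As in Step 1, $s\ge c$ after time $1/b$, and $\alpha(T)=o(1)$. So $s(T)\to\|A\|_F$, as required.

*Step 3: convergence.* Suppose that (10) holds with $\|R\|_F\le L^{-2}$, and that $\int_0^t\|v\|\le CT$. The normal equation gives

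$$\tfrac12\tfrac d{dt}\|v\|^2=-2\operatorname{Tr}(X^\top G^2X\,\Theta).$$

Lemma 6(b) gives $2\|GX_0\|_F^2/\sqrt r\ge(b-\zeta)\|v\|^2$. By (11) and Lemma 7(c),

$$\|G(X-X_0)\|_F\le C\|v\|\log^2L,\qquad \|G^2X\|_F\le C(1+b)\|v\|^2 .$$

The contribution of $\Theta_+$ is nonpositive, and that of $s_0I_\circ$ dominates that of $R$. Hence $\frac d{dt}\|v\|\le-cb\|v\|$. In particular, $\|v(T)\|\le Ce^{-c\log^2L}\le L^{-10}$.

After $T$, work for as long as $(1+b)\int_T^t\|v\|\le L^{-3}$. By (12), $\mathcal L_X$ stays well conditioned and $\Theta=\Theta(T)+O_F(L^{-3})$. So (10) and the decay of $\|v\|$ persist, which gives $(1+b)\int_T^t\|v\|\le CL^{-9}$.

The flow therefore exists forever and has finite length. Also $v\to0$ and $Z_\infty=Z(T)+O_F(L^{-3})$. This proves (7). The error formula follows because $|\langle A-A^{\rm soft},P_\infty\rangle|/\sqrt r\le\|A\|_*/\sqrt r\to0$. ∎

### A.4. Proof of Theorem 5

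By Lemma 9, $\ell_k$ increases until $t_k$ and crosses $1/\sqrt2$ with speed at least $c$. Lemma 12 then gives $T_k=t_k+o(1)$.

By Lemma 9(b,c), $x(t_k)\to1/\lambda_k$, and on $[0,t_k]$,

$$L\dot x=\gamma=\frac{1-g(x)/\nu}{\bar\Lambda}+o(1)\in[c,C],\qquad \bar\Lambda=1-\sum_i\kappa_i^2\ell_i^4+o(1).$$

Suppose $x$ stays a fixed distance from every $1/\lambda_i$. Lemma 9(b) gives $\ell_i\to0$ if $\lambda_ix<1$, and $\ell_i\to1$ if $\lambda_ix>1$. So $\bar\Lambda\to1-j(x)/\nu$. Bounded convergence in $t_k/L=\int dx/\gamma$ finishes the proof. ∎

## B. Useful lemmas

**Lemma 6.** *W.h.p. the following hold for all $D\in\mathbb S^m$, $S\in\mathbb S^r$ and $q\in\mathbb R^n$. Write $S_0=X_0SX_0^\top$ and $W=\mathcal M^*(q)$.*

*(a) $\big|\|\mathcal M(D+S_0)\|-\|D+S_0\|_F\big|\le C\delta\|D\|_*+C(r/\sqrt n)\|S\|_F$.*

*(b) $\|\mathcal M(WS_0+S_0W)-b\sigma(S)q\|\le C\|q\|(\|S\|+\delta\|S\|_F)$.*

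*(c) There are $\bar X_0\in\mathsf{St}(m,r)$ and orthonormal $e_1,\dots,e_{r_A}\in\mathbb R^r$ with $\bar X_0^\top u_k=e^{-L}e_k$, $\|X_0-\bar X_0\|\le\zeta$ and $\|(X_0-\bar X_0)^\top u_k\|\le\zeta e^{-L}$.*

*Proof.* Condition on $X_0$ for (a) and (b).

(a) The deviation inequality of [19] states that, for a bounded symmetric set $\mathcal T$, with probability at least $1-2e^{-u^2}$,

$$\sup_{E\in\mathcal T}\big|\|\mathcal M(E)\|-\|E\|_F\big|\le C\big(\operatorname{width}(\mathcal T)+u\operatorname{radius}(\mathcal T)\big)/\sqrt n .$$

Here the width is the Gaussian width. Take $\mathcal T=\{D+S_0:\sqrt m\|D\|_*+r\|S\|_F\le1\}$ and $u=\min(\sqrt m,r)$. The width is at most $C$ and the radius is at most $1/u$.

(b) The map $q\mapsto\mathcal M(WS_0+S_0W)$ is symmetric, with quadratic form $2\operatorname{Tr}(W^2S_0)$. For a fixed unit $q$, the matrix $W$ has the law of $M_1$. The form therefore has the law of $n^{-1}\sum_{i\le j}(s_i+s_j)\omega_{ij}^2$, where the $s_i$ are the eigenvalues of $S_0$ and the $\omega_{ij}$ are independent standard Gaussians.

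Its mean is $(m+1)\operatorname{Tr}(S)/n=b\sigma(S)+O(\delta\|S\|_F)$. By Bernstein's inequality, it deviates by more than $C(\sqrt{mu}\|S\|_F+u\|S\|)/n$ with probability at most $2e^{-u}$. Take $u=10n$. Use $1/8$-nets of the unit sphere in $\mathbb R^n$ and of the unit sphere of the norm $\|S\|+\delta\|S\|_F$. They give at most $17^{n+r^2}\le17^{2n}$ pairs, and a union bound proves (b).

(c) For a unit vector $u$, $\|X_0^\top u\|^2$ has law $\mathrm{Beta}(\frac r2,\frac{m-r}2)$. Chebyshev's inequality and polarization give $\Phi_0\Phi_0^\top=e^{-2L}(I+O(\zeta))$ w.h.p. Take polar decompositions $\Phi_0=(\Phi_0\Phi_0^\top)^{1/2}E^\top$ and $\Psi_0=Q(I-\Phi_0^\top\Phi_0)^{1/2}$. Let the $e_k$ be the columns of $E$, and set $\bar X_0=e^{-L}UE^\top+Q(I-e^{-2L}EE^\top)^{1/2}$. ∎

We work on this event from now on. Part (a) gives $\|y\|\le C$ and, by duality,

$$\|\mathcal M^*(q)Y\|_F\le C\|q\|(\|Y\|+\delta\|Y\|_F),\qquad\|\mathcal M^*(q)\|\le C\|q\| \tag{11}$$

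for every matrix $Y$ with $m$ rows. For $\|X\|,\|\hat X\|\le2$, it also gives

$$\|\mathcal L_X-\mathcal L_{\hat X}\|\le C\big(\|X-\hat X\|+\delta\|X-\hat X\|_F\big). \tag{12}$$

If $\mathcal L_X$ is well conditioned and the right side is $o(1)$, the same bound holds for $\|\Theta-\hat\Theta\|_F+\|v-\hat v\|$. Between two points of the flow, (11) bounds the right side by $C(1+b)\int\|v\|$.

For any $w\in\mathbb R^n$ and $J\in\mathbb R^{m\times r}$, put

$$X=X_0+\mathcal M^*(w)X_0+J,\qquad\mathcal N(S)=\mathcal L_X(S)-b\sigma(S)w,\qquad\mathcal R_S=\mathcal M^*\mathcal N(S)-XSX^\top .$$

Call $(w,J)$ *admissible* if its norm $(1+b)\|w\|+\|J\|_F$ is at most $L^3$.

**Lemma 7.** *Parts (a) and (b) hold uniformly over admissible pairs, $S\in\mathbb S^r$ and $D\in\mathbb S^m$.*

*(a) $\big|\|\mathcal N(S)+\mathcal M(D)\|^2-\|XSX^\top+D\|_F^2\big|\le\zeta(\|S\|_F+\|D\|_*)^2$, and $\mathcal N(I_\circ)=a+O(\zeta)$.*

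*(b) $\|\mathcal M^*\mathcal M(D)-D\|\le\zeta\|D\|_*$ and $\|\mathcal R_S\|\le\zeta\|S\|_F$. Moreover, $\mathcal R_S$ is $\zeta\|S\|_F$-Lipschitz in $(w,J)$.*

*(c) While $\int_0^t\|v\|\le CT$, the pair of the flow has norm at most $L^2$, and $\delta\|X-X_0\|_F\le C\log^2L$.*

*Proof.* (a) Let $\|S\|_F+\|D\|_*\le1$. Split $S=S_1+S_2$, where $S_1$ keeps the eigenvalues of modulus above $\sqrt\delta+r^{-1/2}$. Then $\|S_1\|_*\le\delta^{-1/2}$ and $\|S_2\|\le\zeta$.

Put $W=\mathcal M^*(w)$ and $Y=X-X_0$. By (11), $\|Y\|+\delta\|Y\|_F\le CL^3$ and $\|YS_2\|_F\le\zeta$. With $S_0=X_0S_2X_0^\top$, this gives $XS_2X^\top=S_0+O_F(\zeta)$. More precisely,

$$XS_2X^\top=S_0+(WS_0+S_0W)+\big[JS_2X_0^\top+X_0S_2J^\top+YS_2Y^\top\big].$$

The bracket has Frobenius norm at most $\zeta$. Its nuclear norm is at most $2\|J\|_F+\|YS_2\|_F\|Y\|_F\le\zeta/\delta$. Lemma 6(a,b) therefore gives $\mathcal N(S_2)=\mathcal M(S_0)+O(\zeta)$. For $S=I_\circ$ we have $S_1=0$, which proves the second claim.

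Also $b|\sigma(S_1)|\|w\|\le\delta^{3/2}L^3$. So with $E=(XS_1X^\top+D)+S_0$,

$$\mathcal N(S)+\mathcal M(D)=\mathcal M(E)+O(\zeta),\qquad XSX^\top+D=E+O_F(\zeta).$$

Applying Lemma 6(a) to $E$ proves the first claim.

(b) Polarize (a) and test against rank-one matrices to get both norm bounds. They also hold on the ball of radius $2L^3$, by the same proof. The map $\mathcal R_S$ is a quadratic polynomial in $(w,J)$, so its derivative at $z$ in a direction $h$ is $\frac12(\mathcal R_S(z+h)-\mathcal R_S(z-h))$. This gives the Lipschitz bound.

(c) By (11), $\delta\|\dot X\|_F\le C(\delta+b)\|v\|$, which gives the second bound. Then $\dot J=G(X-X_0)$ has Frobenius norm at most $C\|v\|\log^2L$. Integrating gives the first bound. ∎

We will use the identity

$$H=A-\sigma(\Theta)\,b\mathcal M^*(w)+\mathcal E,\qquad\mathcal E=\mathcal M^*\mathcal M(A)-A-\mathcal R_\Theta . \tag{13}$$

Let $(K,\alpha)$ solve (8) along the true trajectory $P(t)$, and put $F=H-B$.

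**Lemma 8.** *Suppose the flow exists and $\Lambda\ge c$ on $[0,t_*]\subset[0,T]$. On this interval $\mathcal L_X$ is well conditioned, and*

$$\Theta=X^\top BX+sI_\circ+O_F(\zeta),\qquad\sigma(\Theta)=s+O(\zeta),\qquad b\mathcal M^*(w)=K+O(\zeta),\qquad\|F\|\le\zeta .$$

*Proof.* We have $|s|\le\|A\|_F/\sqrt\Lambda\le C$. Gronwall's inequality gives $\|K\|_*\le e^{o(L)}$.

Put $d=bw-\mathcal M(K)+(1-\alpha)a$, so that $d(0)=0$, and work while $\|d\|\le1/L$. Write $S=S^0+\sigma I_\circ$, where the superscript $0$ denotes the traceless part. By Lemma 7(a),

$$\mathcal L_X(S)=\mathcal N(S^0+\sigma\alpha I_\circ)+\sigma\mathcal M(K)+O\big((\|d\|+\zeta)\|S\|_F\big).$$

Both $\sigma(X^\top AX)$ and $\sigma(X^\top KX)$ are $O(\zeta)$. By Lemma 7(a) again, the linear and quadratic parts of $\|y-\mathcal L_X(S)\|^2$ are within $O(\|d\|+\zeta)$ of those of

$$\|A_\perp-\sigma K_\perp\|_F^2+\sigma^2\alpha^2+\big\|[X^\top(A-\sigma K)X]^0-S^0\big\|_F^2 .$$

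Since $\Lambda\ge c$ and $\|K\|_F\le1$, the quadratic part is comparable to $\|S\|_F^2$. The minimizer has $\sigma=s$ and $S^0=[X^\top BX]^0$. This proves the conditioning, and the first two formulas with error $O(\|d\|+\zeta)$.

Since $\mathcal L_X(I_\circ)=\alpha a+\mathcal M(K)+O(\|d\|+\zeta)$, we get

$$v=\mathcal M(B_\perp)-s\alpha a+O(\|d\|+\zeta).$$

By (8), $\|\dot d\|\le Cb(\|d\|+\zeta)$. Hence $\|d\|\le\zeta$ throughout. Lemma 7(b) gives $\|\mathcal M^*(a)\|\le\zeta$ and then the third formula. The last one follows from (13). ∎

**The reference solution.** From here on, $\nu>0$ is regular. Let $(\bar X,\bar K,\bar\alpha)$ solve (8) together with $\dot{\bar X}=(I-\bar P)\bar B\bar X$, starting from $\bar X_0$.

By Lemma 6(c), there are orthonormal vectors $u_k'\perp U$ such that the mutually orthogonal planes $\operatorname{span}(u_k,u_k')$ contain $\bar X_0e_k$. The equations preserve the following form. The vector $\bar Xz$ is constant when $z$ is orthogonal to every $e_k$, and

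$$\bar Xe_k=p_k=\sin\psi_k\,u_k+\cos\psi_k\,u_k',\qquad\bar K=\bigoplus_k\begin{pmatrix}\kappa_k&h_k\\h_k&f_k\end{pmatrix},$$

with blocks in the bases $(u_k,u_k')$. Put $\ell_k=\sin\psi_k$, so that $\ell_k(0)=e^{-L}$. Put also $\beta_k=\lambda_k-\bar s\kappa_k$, $\theta_k=p_k^\top\bar Bp_k$ and $p_k'=\cos\psi_k\,u_k-\sin\psi_k\,u_k'$. Dropping bars and indices, in each plane

$$\begin{aligned}\dot\psi&=(\beta+sf)\sin\psi\cos\psi-sh\cos2\psi,\\ \theta&=\beta\sin^2\psi-2sh\sin\psi\cos\psi-sf\cos^2\psi,\end{aligned}\tag{14}$$

$$\dot K=b(B-\theta pp^\top)=b\tfrac d{dt}(pp^\top)+b\,(p'^\top Bp')\,p'p'^\top . \tag{15}$$

Define $\tau(0)=0$, $\dot\tau=\gamma=1-b\bar s\tau$ and $x=\tau/L$. Let $t_k$ be the first time at which $\psi_k=\pi/4$, and put $\chi=\epsilon+\sum_k|\sin\psi_k\cos\psi_k|$.

**Lemma 9.** *The reference solution exists on $[0,T]$, and the following hold uniformly there.*

*(a) $\bar\Lambda\ge c$ and $|h_k|,|f_k|\le\epsilon\ell_k$. Both $\theta_k$ and $\beta_k\ell_k^2$ are at least $-\zeta$. Also $\dot\ell_k/\ell_k=\beta_k\cos^2\psi_k+O(\epsilon)\ge-C\epsilon'$.*

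*(b) For $k>\rho$, $\ell_k\le\zeta$. For $k\le\rho$, $\beta_k\ge c$ and $t_k\le CL$. Before $t_k$, $\log\tan\psi_k=(\lambda_kx-1)L+o(L)$. After $t_k$, $|\cos\psi_k|\le e^{-c(t-t_k)}+C\epsilon$.*

*(c) $\kappa_k=\nu^{-1/2}\min(\lambda_kx,1)+o(1)$ and $\bar\alpha^2=1-g(x)/\nu+o(1)$. Moreover,*

$$\bar\Lambda\bar s=b\tau\|A_\perp\|_F^2+O(\epsilon'),\qquad\bar\Lambda\gamma=\bar\alpha^2+O(\epsilon').$$

*(d) $\int_0^T\chi\le C\epsilon T$.*

*Proof.* We drop the bars. For a small constant $c_0$, work on the maximal initial interval on which

$$\begin{gathered}\Lambda\ge c_0,\qquad s,\gamma\ge-L^{-1/4},\qquad|h_k|,|f_k|\le\epsilon\ell_k,\\ \beta_k\ge c_0\ \ (k\le\rho),\qquad\lambda_kx\le1-c_0\ \ (k>\rho).\end{gathered}\tag{16}$$

These inequalities are strict at time zero. We show that they stay strict. On this interval $|s|\le C$ and $\tau\ge0$, and $\exp(-b\int s)\le2$ over every subinterval.

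*Before a transition.* Put $\eta=b\lambda\tau-\kappa$. Then $\beta=\gamma\lambda+s\eta$, and (15) gives

$$\dot\eta=-bs\eta+b\theta\sin^2\psi,\qquad\dot h=-bsh-b\theta\sin\psi\cos\psi,\qquad\dot f=-bsf-b\theta\cos^2\psi .$$

By (14) and (16), $\theta=O(\ell)$ and $sf+\theta\cos^2\psi=O(\ell^2)$. So for $t\le t_k$,

$$|\eta|+|h|+|f|\le Cb\int_0^t\ell^2,\qquad\tfrac d{dt}\log\tan\psi=\beta+O(\epsilon).$$

If $k\le\rho$, then $\tan\psi$ grows at exponential rate at least $c_0/2$. Hence $t_k\le CL$, $|\eta|+|h|+|f|\le Cb\ell^2$, and $\theta\ge0$. Integrating gives $\log\tan\psi=\lambda\tau-L+O(\epsilon T)$.

If $k>\rho$, then $|\eta|\le\epsilon$ for as long as $\ell\le\epsilon$, so the same formula holds. With (16) it gives $\ell\le\zeta$, which therefore persists. Since $\gamma\ge-L^{-1/4}$, all earlier values of $\ell$ are at most $e^{o(L)}\ell(t)$. Thus $|\eta|+|h|+|f|\le\zeta\ell$.

*After a transition.* For $k\le\rho$ and $t\ge t_k$,

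$$\tfrac d{dt}\cos\psi=-\beta\sin^2\psi\cos\psi+O(\epsilon).$$

So $\ell$ stays at least $1/\sqrt2$, $\theta\ge0$, and the bound on $\cos\psi$ in (b) holds. Consequently,

$$\int_{t_k}^t(|\cos\psi|+\epsilon)^2\le C\log^2L .$$

We also have $|p'^\top Bp'|\le C(|\cos\psi|+\epsilon)$. The second form of (15) shows that $\kappa$ and $h$ change by $O(b\log^2L)$ after $t_k$. The equation for $f$ gives $|f|\le Cb\log^2L$. The bounds on $h$ and $f$ in (16) are therefore strict in all cases.

*Proof of (c).* We have $\lambda_k\tau\le L+o(L)$ before $t_k$, with equality at $t_k$. Afterwards $\lambda_k\tau\ge L-o(L)$, because $\gamma\ge-L^{-1/4}$. This gives the formula for $\kappa_k$, and (9) gives the one for $\alpha^2$.

After $t_k$, we have $|\eta_k|\le Cb(1+t-t_k)$ and $\|(u_ku_k^\top)_\perp\|_F\le2|\cos\psi_k|$. Combining this with the bounds before $t_k$,

$$K_\perp=b\tau A_\perp+O_F(\epsilon').$$

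The last two formulas in (c) follow from the definitions of $s$ and $\gamma$. They imply $s,\gamma\ge-C\epsilon'$, which improves (16). Since $\Lambda\le1$, they also imply $\gamma\ge\alpha^2-o(1)$.

*The remaining conditions.* By (9),

$$\Lambda=1-\sum_k(p_k^\top Kp_k)^2\ge1-\rho/\nu-o(1),$$

and $\rho<\nu$ because $\nu_k\ge k$. Next, $\alpha^2\ge0$ gives $g(x)\le\nu+o(1)$. For $k>\rho$ we have $\nu<g(1/\lambda_k)$, so $\lambda_kx$ stays a fixed distance below one.

Let $k\le\rho$. Before $t_k$,

$$\beta_k=\gamma\lambda_k+o(1)\ge\lambda_k(1-\nu_k/\nu)-o(1).$$

After $t_k$, we have $\beta_k=\lambda_k-(1-\gamma)/x+o(1)$ and $1-\gamma\le\sqrt{1-\alpha^2}+o(1)$. Since $g(x)/x^2$ is nonincreasing and $x\ge1/\lambda_k-o(1)$,

$$\beta_k\ge\lambda_k\big(1-\sqrt{\nu_k/\nu}\big)-o(1).$$

These limiting margins depend only on $\nu$ and the spectrum. Choosing $c_0$ below all of them extends (16) to $[0,T]$. The last claim of (a) follows from (14) and $\beta_k\ge-C\epsilon'$. Part (d) follows by integrating the bounds on $\ell_k$ and $\cos\psi_k$. ∎

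In the next three lemmas, a tilde denotes the difference between the two paths being compared.

**Lemma 10.** *For $i=1,2$, let $\Pi\dot X^i=\Pi(I-X^iX^{i\top})H^iX^i$, with $X^i=\bar X+O(\epsilon)$ and $H^i=\bar B+O(\epsilon)$. The $X^i$ need not be orthonormal. If $H^1-H^2=\varsigma\bar K+H'$ for a scalar $\varsigma$, then*

$$\tfrac d{dt}\|\tilde\Psi\|\le C\big(\|\tilde\Phi\|+\epsilon\|\tilde X\|+\chi|\varsigma|+\|H'\|\big).$$

*Proof.* We have $\|(I-X^1X^{1\top})\bar KX^1\|\le C\chi$. So replacing $H^1$ by $H^2$ costs $C(\chi|\varsigma|+\|H'\|)$.

Next, $H^2=U\operatorname{diag}(\beta_k)U^\top+O(\epsilon)$, and the error contributes $C\epsilon\|\tilde X\|$. The main term gives the vector field $-\Psi\Phi^\top\operatorname{diag}(\beta_k)\Phi$. Its difference between the two paths is

$$-\tilde\Psi\sum_k\beta_k\ell_k^2e_ke_k^\top+O(\|\tilde\Phi\|+\epsilon\|\tilde\Psi\|).$$

The sum is at least $-\zeta I$ by Lemma 9(a). ∎

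**Lemma 11.** *W.h.p. the following holds for every $t\le T$. Suppose that on $[0,t]$ the flow exists and*

$$\|X-\bar X\|+\|K-\bar K\|_F+|\alpha-\bar\alpha|\le1/L,\qquad\|\phi_k\|\le2\ell_k\quad\text{for all }k. \tag{17}$$

*Then $\|X(t)^\top F(t)u_k\|\le\zeta\ell_k(t)$ for all $k$.*

*Proof.* Lemma 8 applies, and gives $\|F\|\le\zeta_0$ for some $\zeta_0=m^{-c}$. Fix $k$. The claim is immediate if $\ell_k(t)\ge\sqrt{\zeta_0}$. Otherwise put $\ell_*=\max_{[0,t]}\ell_k$. By Lemma 9(a),

$$e^{-L}\le\ell_*\le e^{o(L)}\ell_k(t)\le\zeta .$$

*Step 1: a family of independent paths.* Let $V(X)=(I-XX^\top)H(X)X$. A *control* is a sequence $(\hat\Phi_j)_{0\le j\le LT}$ of $r_A\times r$ matrices, with entries in $m^{-2}\mathbb Z\cap[-1,1]$ and with $k$-th row zero. There are at most $\exp(CrL^2T)$ controls.

Each control defines a path $\hat X$ with $\Pi\hat X(0)=\Pi X_0$. At time $j/L$, reset $U^\top\hat X$ to $\hat\Phi_j$. Between resets, follow $\dot{\hat X}=\Pi_kV(\hat X)$. Stop if $\|\hat X\|\ge2$ or if $\mathcal L_{\hat X}$ is no longer injective. Put $\hat w=\int\hat v$, and define $\hat J$ and $\hat{\mathcal E}$ accordingly.

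Along this path $u_k^\top\hat X=0$. So $\hat X$, $\hat v$ and $\hat w$ depend only on $X_0$, $u_k^\top M_iu_k$ and $\Pi_kM_i\Pi_k$. They are independent of the vectors $z_i=\Pi_kM_iu_k\sim N(0,\Pi_k/(2n))$.

For fixed times $t',t''$ and $q\in\{\hat v(t'),\hat w(t')\}$, the vector $\hat X(t'')^\top\mathcal M^*(q)u_k=\hat X(t'')^\top\sum_iq_iz_i$ is conditionally Gaussian in $\mathbb R^r$. With probability at least $1-e^{-rL^4}$,

$$\|\hat X(t'')^\top\mathcal M^*(q)u_k\|\le CL^2\sqrt{r/n}\,\|q\|=CL^2\delta e^{-L}\|q\|. \tag{18}$$

By a union bound, w.h.p. (18) holds for all $k$, all controls, and all $t',t''\in m^{-2}\mathbb Z\cap[0,T]$ at which the path is defined.

*Step 2: one of these paths follows the flow.* Choose the control by rounding $U^\top X(j/L)$ for $j/L\le t$ and zeroing its $k$-th row. Let $\zeta_1=m^{-c}\ge\delta$ bound the constants in Lemma 7(b). Comparing $X$ with $\hat X$, put

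$$\mathcal Q=\|\tilde\Psi\|+\epsilon\|\tilde w\|+\sqrt{\zeta_1}\,\|\Pi\tilde J\|_F,\qquad\mathcal Q'=\mathcal Q+\|\tilde\Phi\| .$$

The function $\mathcal Q$ starts at zero and is continuous at resets. After a reset, $\|\tilde\Phi\|\le3\ell_*$. Work while $\mathcal Q'+\|\tilde J\|_F\le1/L$, so that both paths are admissible.

By (11), $\|U^\top\tilde J\|_F\le C(\|\tilde\Phi\|+\|\tilde w\|)$, and

$$\delta\|\tilde X\|_F\le\delta\|\tilde J\|_F+C(\delta+b)\|\tilde w\|\le C\epsilon\mathcal Q' .$$

By (12), $\|\tilde\Theta\|_F+\|\tilde v\|\le C\mathcal Q'$. Lemma 7(b) gives

$$\|\tilde{\mathcal E}\|\le C\zeta_1\big(\|\tilde\Theta\|_F+\|\tilde w\|+\|\tilde J\|_F\big)\le\zeta\mathcal Q' . \tag{19}$$

Since $b\mathcal M^*(w)=\bar K+O(1/L)$ and $b\le C\epsilon^2$, identity (13) yields $\tilde H=-\sigma(\tilde\Theta)\bar K+O(\epsilon\mathcal Q')$. Lemma 10 now gives $\frac d{dt}\|\tilde\Psi\|\le C(\|\tilde\Phi\|+\chi\mathcal Q')$.

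On both paths, the normal equation gives

$$\Pi\dot J=\Pi\big[G(X-X_0)+X(I-X^\top X)\Theta X^\top X\big].$$

By (11) and Lemma 7(c), $\frac d{dt}\|\Pi\tilde J\|_F\le C\mathcal Q'\log^2L$. Altogether, $\dot{\mathcal Q}\le C(\|\tilde\Phi\|+\chi\mathcal Q')$.

The $k$-th row of $\tilde\Phi$ has norm at most $2\ell_*$. The other rows move at speed at most $C\mathcal Q'$ between resets. Writing $\mathcal Q^*$ for the running maximum of $\mathcal Q$, we obtain

$$\|\tilde\Phi\|\le C\ell_*+C\mathcal Q^*/L,\qquad\dot{\mathcal Q}\le C(\ell_*+\chi\mathcal Q^*).$$

Gronwall's inequality and Lemma 9(d) give $\mathcal Q'\le e^{o(L)}\ell_*$. Integrating the bound for $\Pi\tilde J$ then gives $\|\tilde J\|_F\le e^{o(L)}\ell_*$. The working condition therefore persists on $[0,t]$.

*Step 3: conclusion.* By (13) and $u_k^\top\hat X=0$,

$$\hat X(t'')^\top\hat{\mathcal E}(t')u_k=\hat X(t'')^\top\mathcal M^*\big(\hat v(t')+\sigma(\hat\Theta(t'))\,b\hat w(t')\big)u_k .$$

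Combine (18), (19), Step 2 and $\|\mathcal E\|\le\zeta$. At grid times in $[0,t]$, this gives

$$\|X(t'')^\top\mathcal E(t')u_k\|\le\zeta\ell_* . \tag{20}$$

The left side is $e^{o(L)}$-Lipschitz in both times, by (12) and Lemma 7. So (20) holds at all times in $[0,t]$.

The normal equation gives $G=H_\perp=B_\perp+F_\perp$. Hence $b\mathcal M^*(w)=K+b\int F_\perp$, and

$$F=(s-\sigma(\Theta))K-\sigma(\Theta)\,b\int F_\perp+\mathcal E .$$

Multiply on the left by the fixed matrix $X(t)^\top$ and on the right by $u_k$. Since $\|Pu_k\|\le2\ell_*$ on $[0,t]$, Gronwall's inequality in (8) gives $\|X(t)^\top K(t')u_k\|\le e^{o(L)}\ell_*$. Also $\|PFPu_k\|\le\zeta\ell_*$. Thus

$$\|X(t)^\top F(t')u_k\|\le\zeta\ell_*+Cb\int_0^{t'}\|X(t)^\top Fu_k\| .$$

A last application of Gronwall's inequality, with $\ell_*\le e^{o(L)}\ell_k(t)$, proves the lemma. ∎

**Lemma 12.** *W.h.p. the flow exists on $[0,T]$, and there*

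$$\Delta:=\|X-\bar X\|+\|K-\bar K\|_F+|\alpha-\bar\alpha|\le\zeta .$$

*In particular, Lemma 8 applies on $[0,T]$.*

*Proof.* Compare the flow with the reference solution. Put

$$q_0=\|\tilde K\|_F+|\tilde\alpha|,\qquad q_k=\|\tilde\phi_k\|/\ell_k,\qquad q_k'=\|\Pi_k\tilde Ku_k\|/\ell_k\quad(1\le k\le r_A),$$

$$\mathcal D=\sum_{k\ge1}q_k+L^{1/8}\Big(\|\tilde\Psi\|+\sum_{k\ge1}q_k'\Big)+L^{1/4}\big(\|\tilde\Phi\|+q_0\big).$$

Then $\Delta\le L^{-1/8}\mathcal D$, and $\mathcal D(0)\le\zeta$ by Lemma 6(c). Work while $\mathcal D\le1/L$. Then (17) holds, Lemmas 8 and 11 apply, and the flow can be continued. From (8),

$$|\tilde s|+\|\tilde B\|_F\le C\Delta,\qquad\dot q_0\le Cb\Delta .$$

Since $H-\bar B=-\tilde s\bar K-s\tilde K+F$, Lemma 10 gives

$$\tfrac d{dt}\|\tilde\Psi\|\le C(\|\tilde\Phi\|+\chi\Delta+q_0)+\zeta .$$

Both solutions satisfy $\frac d{dt}\Pi_kKu_k=-bs\,\Pi_kKu_k-b\,\Pi_kPBX\phi_k$. With Lemma 9(a), this gives

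$$\dot q_k'\le Cb(q_k+\Delta)+C\epsilon'q_k' .$$

By Lemma 11, $\dot\phi_k=X^\top B(I-P)u_k+O(\zeta\ell_k)$. The reference solution satisfies the same equation without the error. We distinguish two cases.

If $\ell_k\le1/\sqrt2$, then $\ell_k\le2\chi$ and $\dot\ell_k/\ell_k=\beta_k+O(\chi)$. Write the main term as $(u_k^\top Bu_k\,I-X^\top BX)\phi_k-sX^\top\Pi_kKu_k$. Subtracting the two equations,

$$\dot{\tilde\phi}_k=(\beta_kI-\bar X^\top\bar B\bar X)\tilde\phi_k+O\big(\ell_k(\Delta+q_k'+\zeta)\big),$$

where $\bar X^\top\bar B\bar X\succeq-\zeta I$ by Lemma 9(a).

If $\ell_k>1/\sqrt2$, write the main term as $[X^\top B(I-P)]\,[(I-P)u_k]$. Both factors are $O(\chi)$ on both solutions. So $\|\dot{\tilde\phi}_k\|\le C\chi\Delta+\zeta$, and $\dot\ell_k/\ell_k=O(\chi)$.

In either case,

$$\dot q_k\le C(\chi q_k+q_k'+\Delta)+\zeta,\qquad\|\dot{\tilde\phi}_k\|\le C\chi(q_k+q_k'+\Delta)+\zeta .$$

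Adding these inequalities with their weights gives

$$\dot{\mathcal D}\le C(L^{-1/8}+L^{1/4}\chi)\,\mathcal D+\zeta .$$

By Lemma 9(d), the coefficient has integral $O(L^{7/8}\log^2L)=o(L)$ over $[0,T]$. Hence $\mathcal D\le\zeta$, and the working condition persists up to $T$. ∎
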